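\documentclass[10pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, mathtools, enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Nz}{\mathbb{N}_{0}}
\newcommand{\Let}{\coloneqq}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\sigalg}{\mathfrak F}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\quan}{\mathfrak{q}}
\newcommand{\UU}{\mathcal{U}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}

\title[Moment boundedness under one-bit observations]{On moment boundedness of stochastic linear systems of spectral radius one with one-bit observations}
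\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a stabilizable linear system of spectral radius one, we construct a fixed state-quantizer with \emph{two} bins and a finite-memory policy of arbitrarily small magnitude that keep the second moment of the state bounded. The noise is independent and mean-zero, with bounded moments of some order above $2\nu+1$, where $\nu$ is the size of the largest Jordan block on the unit circle. For memoryless policies and standard Gaussian noise, the least number of bins is shown to be one more than the largest geometric multiplicity of an eigenvalue on the unit circle.
\end{abstract}

\maketitle

\section{Introduction and Results}

We study the system
\begin{equation}
\label{e:sys}
x_{t+1} = A x_t + B u_t + w_t,\qquad t\in\Nz, \tag{$\ast$}
\end{equation}
with state $x_t\in\R^d$, control $u_t\in\R^m$, noise $w_t$, and a deterministic initial state $x_0$. The controller sees only $\quan(x_t)$, where the \emph{quantizer} $\quan$ is a Borel map from $\R^d$ to a finite set, the same at all times. Its nonempty level sets are its \emph{bins}. We ask how few bins are needed to keep the moments of the state bounded by means of bounded controls.

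Chatterjee, Hokayem, Ramponi and Lygeros \cite{CHRL} proved that finitely many bins give mean-square boundedness if $A$ is Lyapunov stable, $(A,B)$ is reachable, the noise has bounded fourth moments, and the control bound exceeds a threshold set by the noise. Their quantizer reports the direction of a large state to within an angle $\varphi<\pi/4$. For orthogonal $A$ and $d\ge2$ this takes at least $2^{(d+1)/2}$ bins, because a cap of angular radius $\varphi$ covers at most the fraction $\frac12\sin^{d-1}\varphi$ of the sphere.

When the state is measured exactly, the threshold on the control bound, which goes back to \cite{RCMHL}, is known to be unnecessary for Lyapunov stable systems \cite{CRHL, GC}; see also \cite{SWS} on bounded variance under saturation. Kostina, Peres, Ranade and Sellke \cite{KPRS}, improving on \cite{Yuk}, found the least alphabet that permits moment stabilization, and for spectral radius one it has two symbols. Their quantizer, however, zooms: its bins are rescaled on-line without limit, and their controls are unbounded. In deterministic settings, fixed finite quantizers based on homogeneity appear in \cite{ZPZ}, control sets built on a simplex in \cite{AJT}, and finite-state controllers with binary sensors for planar switched systems in \cite{TMD}. We have found no earlier determination of the number of bins that a fixed quantizer needs for \eqref{e:sys}.

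\begin{assumption}
\label{a:basic}
\mbox{}
\begin{itemize}[label=$\circ$, leftmargin=*]
\item The spectral radius of $A$ is $1$.
\item The controls belong to a finite set $\UU\subset\R^m$ that is \emph{adequate}: whenever $\ell\in\CC^d\setminus\{0\}$ satisfies $A\transp\ell=\lambda\ell$ with $\abs\lambda=1$, the function $u\mapsto\ell\transp Bu$ is nonconstant on $\UU$, and it takes a negative value on $\UU$ if $\lambda=1$ and $\ell$ is real.
\item The vectors $w_t$ are independent, $\EE[w_t]=0$, and $\sup_t\EE[\norm{w_t}^s]<\infty$ for some $s>2$.\hfill$\diamondsuit$
\end{itemize}
\end{assumption}

Among the eigenvalues of $A$ on the unit circle, let $\nu$ be the largest size of a Jordan block and $g$ the largest geometric multiplicity over $\CC$. Lyapunov stability is the case $\nu=1$. A policy is \emph{memoryless} if $u_t$ is a fixed function of $\quan(x_t)$. It is a \emph{block policy} of length $N$ if
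\[
u_{Nt+j}=\pi_j\bigl(\quan(x_{Nt}),\ldots,\quan(x_{Nt+j})\bigr),\qquad t\in\Nz,\quad 0\le j<N,
\]
for fixed maps $\pi_0,\ldots,\pi_{N-1}$. A block policy can be run by a finite automaton. Our main result is the following.

\begin{theorem}
\label{t:main}
Under Assumption \ref{a:basic}, the closed-loop bound
\begin{equation}
\label{e:goal}
\sup_{t\in\Nz}\EE_{x_0}\bigl[\norm{x_t}^r\bigr]<\infty\qquad\text{for all }x_0\in\R^d\text{ and }0<r<\frac{s-1}{\nu}
\end{equation}
can be achieved in each of the following ways:
\begin{enumerate}[label={\rm\alph*)}, leftmargin=2em]
\item\label{main:two} by a quantizer with two bins and a block policy, which depend on the noise only through an upper bound on $\sup_t\EE[\norm{w_t}^2]$; if $A$ is orthogonal, $\quan(x)$ is a function of $\norm x$ alone;
\item\label{main:static} by a quantizer with at most $\abs\UU$ bins and a memoryless policy, which do not depend on the noise; if $\nu=1$, the bins are convex cones.
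\end{enumerate}
Moreover, for every stabilizable pair $(A,B)$ with $A$ of spectral radius $1$ and every $U_{\max}>0$, the ball $\{\norm u\le U_{\max}\}$ contains an adequate set with $g+1$ elements.
\end{theorem}

The second theorem supplies the converses. In it a policy may use the whole history of its observations.

\begin{theorem}
\label{t:converse}
Let the $w_t$ be independent with law $\mathcal N(0,I)$. Then $\sup_t\EE_{x_0}[\norm{x_t}^r]=\infty$ for all $x_0$ and all $r>0$ in each of the following cases:
\begin{enumerate}[label={\rm\alph*)}, leftmargin=2em]
\item\label{conv:input} the state is observed exactly, the controls lie in a finite set $\UU$, and either the spectral radius of $A$ exceeds $1$ or $\UU$ is not adequate; no set with at most $g$ elements is adequate;
\item\label{conv:convex} $A$ has spectral radius $1$, the controls are unconstrained, and the state is observed through a quantizer with at most $g$ bins, all convex.
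\end{enumerate}
\end{theorem}

Thus, for standard Gaussian noise and a given finite control set, if exact state feedback can bound some moment, then one fixed bit and a finite automaton can bound all moments. (For spectral radius below $1$ any bounded control does so.) Now fix a stabilizable system of spectral radius $1$, standard Gaussian noise, and any $U_{\max}>0$. A single bin is convex, and a memoryless policy uses no more control values than there are bins. The two theorems therefore give the following exact minima for mean-square boundedness:
\begin{center}
\begin{tabular}{lc}
\hline
bins, with finite or unlimited memory & $2$\\
bins, with a memoryless policy & $g+1$\\
convex bins, with or without memory, when $\nu=1$ & $g+1$\\
control values & $g+1$\\
\hline
\end{tabular}
\end{center}
The first and last minima are attained by the same design.

Under the assumptions of \cite{CHRL} on the plant and the noise, that is, $\nu=1$ and $s=4$, Theorem \ref{t:main} replaces exponentially many bins by two, removes the threshold on $U_{\max}$, and bounds every moment of order below $3$. It also covers nontrivial Jordan blocks, where mean-square boundedness follows from $s>2\nu+1$. Quantization costs nothing in the range of $r$, as we check at the end of \S\ref{s:converse}. There are two limitations. The block length in \ref{main:two} is not estimated, and may be far larger than the reachability index used in \cite{CHRL}. For $\nu\ge2$ we do not determine whether $g+1$ \emph{convex} bins suffice.

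The two bins are unions of shells between level sets of a Lyapunov function $V$. The widths of the shells form a periodic pattern that, like a bar code, reads differently in its two directions. The controller tries finitely many input sequences, as in a direct search method, reads from the bits which of them make $V$ decrease, and then follows their average for a long time. The function $V$ is a version of Korobov's controllability function \cite{Kor}, and adequacy is an analog of Brammer's condition \cite{Bra}. As in \cite{CHRL, RCMHL}, we pass from negative drift to moments by the theorem of Pemantle and Rosenthal \cite{PR}.

\section{Proof of Theorem \ref{t:main}}

The moment bounds will come from \cite[Theorem 1]{PR}, in the following form.

\begin{proposition}
\label{p:PR}
Let $(\xi_t)_{t\in\Nz}$ be nonnegative and adapted to a filtration $(\sigalg_t)_{t\in\Nz}$. Let $s>2$, $b>0$ and $R,C<\infty$ be such that $\xi_0\le R$ and, for every $t$,
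\[
\EE^{\sigalg_t}[\xi_{t+1}-\xi_t]\le-b\ \text{ on }\{\xi_t>R\},\qquad \EE^{\sigalg_t}\bigl[\abs{\xi_{t+1}-\xi_t}^s\bigr]\le C.
\]
Then $\sup_t\EE[\xi_t^q]<\infty$ for $0<q<s-1$.
\end{proposition}

\subsection*{Adequate sets with $g+1$ elements}
We begin with the last assertion of the theorem. For an eigenvalue $\lambda$ on the unit circle, let the $g_\lambda\le g$ rows of $\Lambda_\lambda$ be a basis of the left eigenspace. By the Hautus test, $\Lambda_\lambda B$ has rank $g_\lambda$. Hence some $g_\lambda\times g_\lambda$ minor of $\Lambda_\lambda BG$ is a nonzero polynomial in the entries of the $m\times g$ matrix $G$. Choose a real $G$ at which none of these finitely many polynomials vanishes. Then $G$ has rank $g$, and $\ell\transp BG\ne0$ for every $\ell$ as in Assumption \ref{a:basic}.

Let $v_0,\ldots,v_g\in\R^g$ be the vertices of a simplex with $\sum_iv_i=0$, small enough that $\norm{Gv_i}\le U_{\max}$. The numbers $\ell\transp BGv_i$ sum to zero and are not all zero. So $\{Gv_0,\ldots,Gv_g\}$ is adequate.

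\subsection*{Coordinates}
Split $\R^d$ into the spectral subspaces of $A$ for the open unit disc and for the unit circle. Under any bounded controls, the first component of the state is bounded in $L^s$, by Minkowski's inequality. The second component obeys a system that satisfies Assumption \ref{a:basic}, and our quantizers will depend on it alone. Since linear preimages of convex cones are convex cones, we may assume that all eigenvalues of $A$ lie on the unit circle.

By the real Jordan form, $\R^d$ is then a direct sum of blocks $\R^k$ (for $\lambda=\pm1$) and $\CC^k\cong\R^{2k}$ (for a nonreal pair $\lambda,\bar\lambda$) on which $A=\lambda e^J$, where $J(z_1,\ldots,z_k)\Let(0,z_1,\ldots,z_{k-1})$. Indeed, $\lambda e^J$ is similar to a single Jordan block. We use the real Euclidean inner product of these coordinates; for orthogonal $A$ we take them orthonormal. On each block put
\[
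S\Let\lambda I,\qquad \Pi\Let\diag(1,0,\ldots,0),\qquad H\Let\diag(1,2,\ldots,k),\qquad D_\tau\Let\tau^H\quad(\tau>0).
\]
Then $A=Se^J$, and $S$ is orthogonal and commutes with $J$, $J\transp$, $\Pi$ and $H$. Also $D_\tau J=\tau JD_\tau$. On the range $E$ of $\Pi$ we have $J\transp=0$, and hence $A\transp=S^{-1}$. Let $\sigma^2$ be an upper bound for $\sup_t\EE[\norm{w_t}^2]$ in these coordinates.

\subsection*{Averaged controls}
The first lemma says that, in the frame rotating with $S$, controls from $\UU$ can imitate any small constant input in $E$.

\begin{lemma}
\label{l:input}
There are $\delta>0$ and an integer $\kappa\ge1$ such that
\begin{equation}
\label{e:push}
\sum_{j=1}^{\kappa}\min_{u\in\UU}\ip{S^jz}{Bu}\le-2\kappa\delta\norm z\qquad\text{for all }z\in E.
\end{equation}
There is also $K<\infty$ such that, for every $t_0\in\Nz$ and every $e\in E$ with $\norm e\le\delta$, some deterministic sequence $(u_j)_{j\ge t_0}$ in $\UU$ satisfies
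\begin{equation}
\label{e:track}
\Bigl\lVert\sum_{j=t_0}^{t_0+n-1}\bigl(S^{-j-1}\Pi Bu_j-e\bigr)\Bigr\rVert\le K\qquad\text{for all }n\in\Nz.
\end{equation}
\end{lemma}

We say that such a sequence \emph{imitates $e$ from time $t_0$}.

\begin{proof}
Put $\phi(z)\Let\min_{u\in\UU}\ip z{Bu}$. Let $\Gamma$ be the closure of the group generated by $S$, with its Haar probability measure. By Weyl's equidistribution theorem,
\[
\frac1\kappa\sum_{j=1}^\kappa\phi(S^jz)\longrightarrow F(z)\Let\int_\Gamma\phi(\gamma z)\,d\gamma\qquad(\kappa\to\infty).
\]
These functions share a Lipschitz constant, so the convergence is uniform on the unit sphere of $E$. By homogeneity, \eqref{e:push} follows once we show that $F(z)<0$ for $z\in E\setminus\{0\}$.

The vector $\bar z\Let\int_\Gamma\gamma z\,d\gamma\in E$ satisfies $A\transp\bar z=\bar z$, and $F(z)\le\ip{\bar z}{Bu}$ for all $u\in\UU$. If $\bar z\ne0$, adequacy gives $F(z)<0$. If $\bar z=0$, then for each $u\in\UU$ the continuous nonnegative function $\gamma\mapsto\ip{\gamma z}{Bu}-\phi(\gamma z)$ has integral $-F(z)$. Were $F(z)=0$, all these functions would vanish. Then $u\mapsto\ell\transp Bu$ would be constant on $\UU$ for every $\ell$ in the complex span of $\Gamma z$. This span is invariant under $A\transp$, so it contains an eigenvector, contrary to adequacy.

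For \eqref{e:track}, choose the controls in groups of $\kappa$. Suppose that a group starts at time $i$, and let $\zeta\in E$ be the sum in \eqref{e:track} accumulated so far. For $i\le j<i+\kappa$ let $u_j$ minimize $\ip{S^{j+1}\zeta}{Bu}$. Within the group the sum changes by at most $K_0\Let\kappa(\delta+\max_{u\in\UU}\norm{Bu})$. By \eqref{e:push} with $z=S^i\zeta$, its value $\zeta'$ at the end of the group satisfies
\[
\norm{\zeta'}^2\le\norm\zeta^2-2\kappa\delta\norm\zeta+K_0^2.
\]
So $\norm{\zeta'}\le\norm\zeta$ whenever $\norm\zeta\ge K_0^2/(2\kappa\delta)$, and $K\Let K_0^2/(2\kappa\delta)+2K_0$ will do.
\end{proof}

\subsection*{The Lyapunov function}
Define
\[
\Phi(t)\Let e^{-tJ}\Pi e^{-tJ\transp},\qquad W\Let\int_0^\infty e^{-t}\Phi(t)\,dt.
\]
The matrix $W$ commutes with $S$. It is positive definite because the subspaces $J^iE$, $i\ge0$, span $\R^d$. Integrating the derivative of $e^{-t}\Phi(t)$ gives $JW+WJ\transp=\Pi-W$. Differentiating the identity $D_\tau WD_\tau=\tau\int_0^\infty e^{-t/\tau}\Phi(t)\,dt$ at $\tau=1$ gives $HW+WH\succeq W$. Thus $P\Let W^{-1}$ satisfies
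\begin{equation}
\label{e:P}
PJ+J\transp P=P\Pi P-P,\qquad h(y)\Let\ip{Py}{Hy}\ge\tfrac12\ip y{Py}.
\end{equation}

Let $\varepsilon\Let2\delta\norm P^{-1/2}$ and $\Sigma\Let\{y:\ip y{Py}=\varepsilon^2\}$. For $x\ne0$ the function $\tau\mapsto\ip{D_\tau^{-1}x}{PD_\tau^{-1}x}$ has derivative $-2h(D_\tau^{-1}x)/\tau<0$, and it decreases from $\infty$ to $0$. Hence there is a unique representation
\[
x=D_{V(x)}\,y(x),\qquad V(x)>0,\quad y(x)\in\Sigma,
\]
and $V(\cdot)$, $y(\cdot)$ are smooth away from $0$ by the implicit function theorem. With $V(0)\Let0$, the function $V$ is continuous. By uniqueness,
\[
V(D_\tau Sx)=\tau V(x),\qquad y(D_\tau Sx)=Sy(x),
\]
and implicit differentiation gives $\nabla V(y)=Py/h(y)$ on $\Sigma$. For $x\ne0$ and $y=y(x)$ put
\[
p(x)\Let\Pi\nabla V(y)\in E,\qquad a(x)\Let\ip{\nabla V(y)}{Jy},
\]
and let $p(0)\Let0$. These functions are bounded and are Lipschitz on $\Sigma$, and $p(Sx)=Sp(x)$, $a(Sx)=a(x)$. On $\Sigma$ we have $\norm{\Pi Py}\le\norm P^{1/2}\varepsilon=2\delta$. Therefore \eqref{e:P} yields
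\begin{equation}
\label{e:clf}
a(x)=\frac{\norm{\Pi Py}^2-\varepsilon^2}{2h(y)}\le\delta\norm{p(x)}-c,\qquad c\Let\frac{\varepsilon^2}{2\max_\Sigma h}>0.
\end{equation}
If $\nu=1$, then $P=I$, $V(x)=\norm x/\varepsilon$, and $p(x)$ is a positive multiple of $x$.

From now on $o(1)$ denotes a quantity that tends to $0$ as $V(x_0)\to\infty$, with all design parameters fixed. The convergence is uniform over all $\UU$-valued controls and all independent mean-zero noise sequences with $\EE[\norm{w_t}^2]\le\sigma^2$.

\begin{lemma}
\label{l:expand}
There is $C<\infty$ such that, for all $x,z\in\R^d$,
\begin{equation}
\label{e:growth}
\norm x\le C(1+V(x))^\nu,\qquad\abs{V(Ax+z)-V(x)}\le C(1+\norm z).
\end{equation}
For $x_0\ne0$ write $a_0\Let a(x_0)$, $p_0\Let p(x_0)$, and
\[
\Delta_j\Let\Bigl\lvert V(x_j)-V(x_0)-ja_0-\sum_{i<j}\ip{S^{i+1}p_0}{Bu_i+w_i}\Bigr\rvert+\norm{p(x_j)-S^jp_0}.
\]
Then $\EE[\max_{j\le N}\Delta_j]=o(1)$ for each fixed $N$.
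\end{lemma}

\begin{proof}
Write $x=D_\tau y$ with $y\in\Sigma$. The first bound in \eqref{e:growth} is immediate. As $\tau\to\infty$, uniformly for $y\in\Sigma$ and $z$ in a bounded set,
\begin{align*}
Ax+z&=D_\tau S\bigl(e^{J/\tau}y+D_\tau^{-1}S^{-1}z\bigr)\\
&=D_\tau S\bigl(y+\tau^{-1}(Jy+\Pi S^{-1}z)+O(\tau^{-2})\bigr).
\end{align*}
Taylor's formula near $\Sigma$ now gives
\begin{equation}
\label{e:step}
\begin{aligned}
V(Ax+z)&=V(x)+a(x)+\ip{Sp(x)}z+O(1/\tau),\\
y(Ax+z)&=Sy(x)+O(1/\tau).
\end{aligned}
\end{equation}
Taking $z=0$, and using continuity on bounded sets, we see that $V(Ax)-V(x)$ is bounded on $\R^d$. Moreover, $\nabla V(x)=\tau D_\tau^{-1}\nabla V(y)$ is bounded for $\tau\ge1$, so $\max\{V,1\}$ is Lipschitz. These two facts prove the second bound in \eqref{e:growth}.

Fix $R$. On the event $\{\max_{i<N}\norm{w_i}\le R\}$, iterating \eqref{e:step} gives $V(x_j)=V(x_0)+O(1)$ and $y(x_j)=S^jy(x_0)+O(1/V(x_0))$ for $j\le N$, with constants depending on $N$ and $R$. Hence $a(x_j)-a_0$ and $p(x_j)-S^jp_0$ are $O(1/V(x_0))$, and by \eqref{e:step} so is $\Delta_j$. In all cases \eqref{e:growth} gives $\max_{j\le N}\Delta_j\le C_N(1+\sum_{i<N}\norm{w_i})$, which is uniformly bounded in $L^2$. The complementary event has probability at most $N\sigma^2/R^2$, so by the Cauchy--Schwarz inequality it contributes $O(1/R)$ to the expectation. Let $V(x_0)\to\infty$ and then $R\to\infty$.
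\end{proof}

Since $p_0$ is deterministic and the noise has mean zero, Lemma \ref{l:expand} shows that under any policy
\begin{equation}
\label{e:mean}
\EE[V(x_N)]-V(x_0)=Na_0+\EE\Bigl[\sum_{j<N}\ip{S^{j+1}p_0}{Bu_j}\Bigr]+o(1).
\end{equation}

\begin{lemma}
\label{l:drift}
If a $\UU$-valued block policy of length $N$ satisfies $\EE[V(x_N)]-V(x_0)\le-b+o(1)$ for some $b>0$, then \eqref{e:goal} holds.
\end{lemma}

\begin{proof}
Let $\xi_t\Let V(x_{Nt})$, and let $\sigalg_t$ be generated by $w_0,\ldots,w_{Nt-1}$. Conditionally on $\sigalg_t$, the next block evolves like a first block started at $x_{Nt}$ and driven by $(w_{Nt+j})_{j\ge0}$. By the uniformity of $o(1)$, there is $R\ge V(x_0)$ such that $\EE^{\sigalg_t}[\xi_{t+1}-\xi_t]\le-b/2$ on $\{\xi_t>R\}$ for all $t$. By \eqref{e:growth},
\[
\max_{j\le N}\abs{V(x_{Nt+j})-\xi_t}\le C_N\Bigl(1+\sum_{j<N}\norm{w_{Nt+j}}\Bigr),
\]
and the right side is independent of $\sigalg_t$ and bounded in $L^s$. Proposition \ref{p:PR} and this inequality give $\sup_t\EE[V(x_t)^q]<\infty$ for $0<q<s-1$. Take $q=\nu r$ and use \eqref{e:growth}.
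\end{proof}

\subsection*{Proof of part \ref{main:static}}
Order $\UU$, let $\quan(x)$ be the first $u\in\UU$ that minimizes $\ip{Sp(x)}{Bu}$, and set $u_t\Let\quan(x_t)$. We regard this as a block policy of length $\kappa$. By the choice of $u_j$,
\[
\ip{S^{j+1}p_0}{Bu_j}\le\min_{u\in\UU}\ip{S^{j+1}p_0}{Bu}+2\Delta_j\max_{u\in\UU}\norm{Bu}.
\]
Combining \eqref{e:mean}, \eqref{e:push} and \eqref{e:clf}, we get
\[
\EE[V(x_\kappa)]-V(x_0)\le\kappa a_0-2\kappa\delta\norm{p_0}+o(1)\le-\kappa c+o(1),
\]
and Lemma \ref{l:drift} applies. If $\nu=1$, then $\quan(x)$ is the first minimizer of $\ip{Ax}{Bu}$. Each bin is then defined by homogeneous linear inequalities, some of them strict, and so is a convex cone.\hfill$\square$

\subsection*{Proof of part \ref{main:two}}
Put $\bar p\Let\sup\norm{p}$ and $\bar\beta\Let\sup(\abs a+\delta\norm p)$. Choose points $e_1,\ldots,e_M$ in the ball $\{e\in E:\norm e\le\delta\}$ such that every point of the ball is within $c/(2\bar p)$ of one of them. For $e$ in the ball define its \emph{slope} by
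\[
\beta(e)\Let a_0+\ip{p_0}e\in[-\bar\beta,\bar\beta].
\]
The controller does not know this affine function. By \eqref{e:clf}, its minimum over the ball is at most $-c$. Hence $\bar\beta\ge c$, and
\begin{equation}
\label{e:good}
\min_{i}\beta(e_i)\le-c/2\qquad\text{for every }x_0\ne0.
\end{equation}
Let $\eta\Let c/(4M)$, and fix an integer $T\ge20/\eta$.

\emph{The quantizer.} Let $f:\R\to\{0,1\}$ have period $10$, with
\[
f=1\ \text{ on }[0,1)\cup[3,6),\qquad f=0\ \text{ on }[1,3)\cup[6,10).
\]
The gaps between its jumps have lengths $1,2,3,4,1,2,3,4,\ldots$ from left to right. For a positive integer $L$, chosen below, we set
\begin{equation}
\label{e:quantizer}
\quan(x)\Let f\bigl(V(x)/L\bigr),\qquad n\Let TL.
\end{equation}
Call a binary word $(\omega_0,\ldots,\omega_{n-1})$ \emph{compatible} with $\beta\in\R$ if there are real numbers $\alpha$ and $\theta_j$ such that
\[
\omega_j=f\Bigl(\alpha+\frac{\beta j+\theta_j}L\Bigr)\quad\text{and}\quad\abs{\theta_j}\le L^{3/4}\qquad\text{for }0\le j<n.
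\]
Call it \emph{descending} if it is compatible with some number in $[-\bar\beta,-\eta]$.

\begin{lemma}
\label{l:code}
For all sufficiently large $L$, no descending word is compatible with a number in $[\eta,\bar\beta]$.
\end{lemma}

\begin{proof}
Otherwise, along a sequence $L\to\infty$, there are words compatible with both $\beta_L$ and $-\beta'_L$, where $\beta_L,\beta'_L\in[\eta,\bar\beta]$. The corresponding offsets $\alpha_L,\alpha'_L$ can be taken in $[0,10]$. Pass to a subsequence along which these four numbers converge to $\beta,\beta',\alpha,\alpha'$. Comparing the two expressions for the letter of index $\lfloor\tau L\rfloor$, and letting $L\to\infty$, we obtain
\[
f(\alpha+\beta\tau)=f(\alpha'-\beta'\tau)
\]
at every $\tau\in(0,T)$ at which both sides are continuous. So these two step functions have the same jumps in $(0,T)$. Since $\beta T\ge20$, there are at least six jumps. Take five consecutive gaps between them, and compare each of the first four with the next, in the order of increasing $\tau$. For the left side exactly three of the four comparisons are increases. For the right side exactly one is. This is a contradiction.
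\end{proof}

Fix $L$ so large that Lemma \ref{l:code} applies and
\begin{equation}
\label{e:L}
K\bar p+2\le\tfrac12L^{3/4},\qquad 16MT\bar p^2\sigma^2L^{-1/2}\le\frac{\eta}{4\bar\beta}.
\end{equation}
Then fix an integer $n'$ with
\begin{equation}
\label{e:nprime}
n'\eta/2\ge Mn\bar\beta+(M+1)K\bar p+1,
\end{equation}
and let $N\Let Mn+n'$.

\emph{The policy.} Time is counted from the start of the current block.
\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item For $i=1,\ldots,M$, imitate $e_i$ from time $t_i\Let(i-1)n$ for $n$ steps, and record the word $(\quan(x_{t_i+j}))_{0\le j<n}$.
\item Let $\mathcal I$ be the set of indices $i$ whose word is descending. Let $\bar e$ be the average of the $e_i$ over $i\in\mathcal I$, with $\bar e\Let0$ if $\mathcal I$ is empty. Imitate $\bar e$ from time $Mn$ for the remaining $n'$ steps.
\end{enumerate}
The finitely many imitating sequences are fixed in advance, so this is a $\UU$-valued block policy of length $N$.

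\emph{The drift.} Let $\mu_j\Let\sum_{k<j}\ip{S^{k+1}p_0}{w_k}$, and let $\Omega_0$ be the event that $\abs{\mu_j}\le L^{3/4}/4$ and $\Delta_j\le1$ for all $j\le Mn$. Kolmogorov's inequality, \eqref{e:L} and Lemma \ref{l:expand} give
\[
\PP(\Omega_0^c)\le\frac{16Mn\bar p^2\sigma^2}{L^{3/2}}+o(1)\le\frac\eta{4\bar\beta}+o(1).
\]
Since $p_0\in E$, we have $\ip{S^{j+1}p_0}{Bu_j}=\ip{p_0}{S^{-j-1}\Pi Bu_j}$. By \eqref{e:track}, on $\Omega_0$ we therefore have, for every $i$ and $0\le j<n$,
\[
\abs{V(x_{t_i+j})-V(x_{t_i})-j\beta(e_i)}\le K\bar p+\tfrac12L^{3/4}+2\le L^{3/4}.
\]
So on $\Omega_0$ the $i$th word is compatible with $\beta(e_i)$. By \eqref{e:good}, $\mathcal I$ then contains an index whose slope is at most $-c/2$. By Lemma \ref{l:code}, every index in $\mathcal I$ has slope below $\eta$. As $\beta(\cdot)$ is affine,
\[
\beta(\bar e)=\frac1{\abs{\mathcal I}}\sum_{i\in\mathcal I}\beta(e_i)\le-\frac c{2M}+\eta=-\eta\qquad\text{on }\Omega_0.
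\]
Off $\Omega_0$ we still have $\beta(\bar e)\le\bar\beta$. Hence
\[
\EE[\beta(\bar e)]\le-\eta+2\bar\beta\,\PP(\Omega_0^c)\le-\eta/2+o(1).
\]
Finally, apply \eqref{e:track} to each of the $M+1$ segments of the block. Then \eqref{e:mean} and \eqref{e:nprime} give
\[
\EE[V(x_N)]-V(x_0)\le Mn\bar\beta+n'\,\EE[\beta(\bar e)]+(M+1)K\bar p+o(1)\le-1+o(1),
\]
and Lemma \ref{l:drift} proves \eqref{e:goal}. The noise entered the design only through $\sigma^2$ in \eqref{e:L}. For orthogonal $A$, \eqref{e:quantizer} reads $\quan(x)=f(\norm x/(\varepsilon L))$.\hfill$\square$

\section{Proof of Theorem \ref{t:converse}}
\label{s:converse}

We return to the original coordinates. Part \ref{conv:convex} rests on the fact that a partition into few convex sets is a cylinder. Our proof of it follows the matching argument for Tarsi's lemma on unsatisfiable formulas \cite{AL}, with Hall's theorem replaced by Rado's \cite{Rad}. The latter states that, given finitely many subsets of a finite-dimensional vector space, any $j$ of which together span a space of dimension at least $j$, one can pick linearly independent vectors, one from each subset.

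\begin{lemma}
\label{l:cylinder}
Let $F_1,\ldots,F_k$ be closed convex sets that cover $\R^d$ and have nonempty, pairwise disjoint interiors. Then there is a subspace $\Lambda$ of codimension at most $k-1$ such that $F_i+\Lambda=F_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $X_i$ be the set of vectors $\ell$ for which $\ip\ell\cdot$ is bounded above on $F_i$. For $\mathcal I\subset\{1,\ldots,k\}$ let $X_{\mathcal I}$ be the span of $\bigcup_{i\in\mathcal I}X_i$. A closed convex set is an intersection of half-spaces, so $F_i+X_{\mathcal I}^\perp=F_i$ for $i\in\mathcal I$. Take $\mathcal I$ maximal under inclusion subject to $\dim X_{\mathcal I}<\abs{\mathcal I}$, or $\mathcal I=\varnothing$ if there is no such set. It suffices to show that $\mathcal I=\{1,\ldots,k\}$.

Suppose not. For every nonempty $\mathcal I'$ disjoint from $\mathcal I$,
\[
\dim X_{\mathcal I\cup\mathcal I'}\ge\abs{\mathcal I}+\abs{\mathcal I'}\ge\dim X_{\mathcal I}+\abs{\mathcal I'}.
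\]
Rado's theorem in $\R^d/X_{\mathcal I}$ gives vectors $\ell_j\in X_j$, $j\notin\mathcal I$, that are linearly independent modulo $X_{\mathcal I}$. So there is $v\in X_{\mathcal I}^\perp$ with $\ip{\ell_j}v=1$ for all $j\notin\mathcal I$. Let $x$ be an interior point of some $F_j$ with $j\notin\mathcal I$. For $i\in\mathcal I$ we have $x\notin F_i$, since $F_i$ is the closure of its interior; hence $x+\tau v\notin F_i$ for all $\tau$. For large $\tau$ the point $x+\tau v$ also lies outside every $F_j$ with $j\notin\mathcal I$. This contradicts the covering property.
\end{proof}

We shall also use the following observation. Let $Y$ be a centered Gaussian vector in $\R^k$ with $\EE[\norm Y^2]\ge k\rho^2>0$, where $\rho>0$, and let $X$ be independent of $Y$. Some coordinate of $Y$ has variance at least $\rho^2$. Conditioning on $X$, we get
\begin{equation}
\label{e:gauss}
\PP\bigl(\norm{X+Y}\ge\theta\rho\bigr)\ge\PP\bigl(\mathcal N(0,1)\ge\theta\bigr)>0\qquad\text{for all }\theta>0.
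\end{equation}

\subsection*{Proof of part \ref{conv:input}}
If $A\transp\ell=\lambda\ell$ and $\ell\ne0$, then
\[
\ell\transp x_t=\lambda^t\ell\transp x_0+\sum_{j<t}\lambda^{t-1-j}\ell\transp Bu_j+Y_t,\qquad Y_t\Let\sum_{j<t}\lambda^{t-1-j}\ell\transp w_j.
\]
By hypothesis, we can choose $\ell$ so that one of three cases occurs.
\begin{itemize}[label=$\circ$, leftmargin=*]
\item $\abs\lambda>1$ (this case is known \cite{CRHL}). Then $\lambda^{-t}(\ell\transp x_t-Y_t)$ is bounded by a constant, while the variance of $\lambda^{-t}Y_t$ is bounded away from zero for $t\ge1$. By \eqref{e:gauss} with $X=0$, so is $\PP(\abs{\ell\transp x_t}\ge\abs\lambda^t)$.
\item $\abs\lambda=1$ and $\ell\transp Bu$ is constant on $\UU$. Then $\ell\transp x_t-Y_t$ is deterministic and $\EE[\abs{Y_t}^2]=t\norm\ell^2$, so \eqref{e:gauss} applies with $\rho$ of order $\sqrt t$.
\item $\lambda=1$, $\ell$ is real, and $\ell\transp Bu\ge0$ on $\UU$. Then $\ell\transp x_t\ge\ell\transp x_0+Y_t$, and $Y_t$ has law $\mathcal N(0,t\norm\ell^2)$.
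\end{itemize}
In each case all moments of positive order are unbounded.

If $\abs\UU\le g$, constancy of $\ell\transp Bu$ on $\UU$ amounts to at most $g-1$ linear conditions on $\ell$. They have a nonzero solution in a left eigenspace of dimension $g$, so $\UU$ is not adequate.\hfill$\square$

\subsection*{Proof of part \ref{conv:convex}}
Convex bins with empty interior are Lebesgue-null, so the closures of the other bins cover $\R^d$. Lemma \ref{l:cylinder} gives a subspace $\Lambda$ of codimension at most $g-1$ whose translations preserve the interior of every bin. Choose $\lambda$ on the unit circle with $\dim_\CC\ker(A-\lambda I)=g$. This eigenspace contains a nonzero vector $v\in\Lambda+\mathrm i\Lambda$. The real and imaginary parts of $v$ span a nonzero $A$-invariant subspace $Z\subset\Lambda$, on which $A$ is similar to an orthogonal map.

Let $Q$ be the orthogonal projection onto $Z^\perp$. Then $QA=QAQ$, and $\quan(x)=\quan(Qx)$ for almost every $x$. For $t\ge1$ the state $x_t$ has a density, so $\quan(x_t)=\quan(Qx_t)$ almost surely. By induction, $Qx_t$ and $u_t$ are almost surely functions of $(Qw_j)_{j<t}$. Consequently
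\[
x_t=X_t+Y_t,\qquad Y_t\Let\sum_{j<t}A^{t-1-j}(I-Q)w_j,
\]
where $X_t$ is a function of $(Qw_j)_{j<t}$. The Gaussian vector $Y_t$ is independent of $X_t$, and $\EE[\norm{Y_t}^2]\ge c_0t$ for some $c_0>0$. Now \eqref{e:gauss} finishes the proof.\hfill$\square$

\subsection*{The range of moments}
The bound \eqref{e:goal} cannot be extended to $r\ge(s-1)/\nu$, even with exact observations. As for the corresponding counterexamples in \cite{PR}, the obstruction consists of rare large jumps.

Since $\norm{A^j}=O((j+1)^{\nu-1})$, any $k$ consecutive controls from $\UU$ move the state by at most $C_1k^\nu$. By the Jordan form there is $v\in\R^d$ with $k\norm{A^{k-1}v}\ge(C_1+1)k^\nu$ for all $k\ge1$. Let $w_0\Let0$. For $t=2,4,8,\ldots$ and $1\le k\le t/2$, let $w_{t-k}$ equal $\pm kv$ with probability $k^{-s}/4$ each, and $0$ otherwise, independently. This noise satisfies Assumption \ref{a:basic}.

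Given $x_{t-k}$, one of the two signs makes $\norm{A^kx_{t-k}\pm kA^{k-1}v}\ge(C_1+1)k^\nu$. Consider the event that $w_{t-k}$ takes that value and $w_{t-j}=0$ for $1\le j<k$. On it $\norm{x_t}\ge k^\nu$. Its probability is at least $c_1k^{-s}$, where $c_1\Let\frac14\prod_{j\ge1}(1-j^{-s}/2)>0$. These events are disjoint for different $k$, so
\[
\EE\bigl[\norm{x_t}^r\bigr]\ge c_1\sum_{k\le t/2}k^{\nu r-s},
\]
which is unbounded when $\nu r\ge s-1$.

\section{Examples}

Below, $U_{\max}>0$ is arbitrary and $\sgn0\Let1$.

In the system simulated in \cite{CHRL}, $A$ is the planar rotation by $\pi/3$, $B=(1\;\;0)\transp$, and the noise is standard Gaussian. The angle condition of \cite{CHRL} calls for at least five bins. Here $g=\nu=1$ and $\UU=\{\pm U_{\max}\}$ is adequate. By Theorem \ref{t:main}\ref{main:static}, the relay
\[
u_t=-U_{\max}\sgn\bigl(B\transp Ax_t\bigr),
\]
whose bins are two half-planes, bounds every moment of the state.

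For the controlled random walk $A=B=I$ in $\R^d$ with standard Gaussian noise, $g=d$. With $d$ convex bins no policy bounds any moment, whereas $d+1$ convex cones and a memoryless policy bound all of them. By Theorem \ref{t:main}\ref{main:two}, so does a finite automaton that sees only the bit $f(\norm{x_t}/(\varepsilon L))$, although this bit does not depend on the direction of $x_t$.

\end{document}
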